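\documentclass{article}

\title{\textsc{A Short Proof of the Regret Bound for Convex Ridge Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BS}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\maketitle

\begin{abstract}
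Lattimore (2021) proved that the minimax regret of adversarial bandit convex optimisation on $\cK \subset \R^d$ is $O(d\sqrt{n}\log(n\diam(\cK)))$ when all $n$ losses are ridge functions with a common unknown direction.
We give a simpler proof of this theorem. It analyses a form of Thompson sampling that settles for half of the improvement promised by the sampled loss.
The actions can then be placed so that the information ratio is bounded by the rank of a single block diagonal matrix, up to a constant factor.
\end{abstract}

\section{Introduction}

Let $\cK \subset \R^d$ be a compact convex set that contains the unit sphere $\BS^{d-1}$, and let $D = \diam(\cK) \geq 2$.
Before play begins, an adversary fixes a direction $\theta \in \BS^{d-1}$ and losses $f_1,\ldots,f_n : \cK \to \R$, all hidden from the learner, such that
\begin{enumerate}
\item[(a)] each $f_t$ is convex;
\item[(b)] each $f_t$ takes values in $[0,1]$;
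\item[(c)] each $f_t$ is $1$-Lipschitz for the Euclidean norm;
\item[(d)] $f_t(x) = g_t(\ip{x,\theta})$ for some link function $g_t : \R \to \R$.
\end{enumerate}
In round $t$ the learner uses its past observations and private randomness to select $x_t \in \cK$, and is told $f_t(x_t)$. The quantity of interest is the minimax regret
\begin{align*}
\Reg_n = \inf_{\textrm{policy}} \, \sup_{\textrm{adversary}} \, \max_{x \in \cK} \, \E\left[\sum_{t=1}^n \big(f_t(x_t) - f_t(x)\big)\right].
\end{align*}
A crude regularity property of the links, checked in Section~\ref{sec:fact}, will be enough for us.

\begin{fact}\label{fact}
The links $g_t$ can be chosen convex and $D$-Lipschitz on all of $\R$.
\end{fact}

The purpose of this note is to give a simpler proof of the main theorem of \citet{Lat21}, stated here with an explicit constant.

\begin{theorem}\label{thm:main}
For all $n, d \geq 1$, $\Reg_n \leq 60\, d \sqrt{n} \log(nD)$.
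\end{theorem}

The idea is to imitate the analysis of Thompson sampling for linear bandits.
On a level set of the posterior mean loss, the difference between a sampled loss and the mean is a convex function of one linear form, and can be compared with a secant.
The comparison is valid when the action attached to the sample is extreme in its level set along the ridge direction.
A minimiser of the sample need not have this property. We show that some point achieving half of the possible improvement does, and that it can be found on one of $O(\log(nD))$ fixed level sets.

\paragraph{Related work}
The only earlier proof of Theorem~\ref{thm:main} that we know is the original one.
It equips each level set with a design obtained from the minimum volume enclosing ellipsoid, and uses a variance inequality and a four-case analysis to show that every ridge function is detected by one of the designs.
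The designs are then merged by a lemma of \citet{Lat20}. The passage to regret, which is given in outline, discretises the actions and the adversary and adds truncated Gaussian noise to hide the discretisation.

We keep three ideas from that proof: the dyadic level sets of a slightly perturbed mean, together with the observation that halving a point crosses one of them; the comparison of a link with a secant; and measuring information about the direction as well as the optimal action.
The new ingredients are the choice of action in Lemma~\ref{lem:round} and its use with posterior sampling.
Averaging over the posterior replaces the four cases by the two-line calculation \eqref{eq:half}, and one rank bound replaces the ellipsoids, the variance inequality and the merging lemma.
The passage to regret is proved in full, and neither the actions nor the adversary are restricted to a net.

The information ratio, and its bound by a rank for linear losses, are due to \citet{RV16}.
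Its combination with minimax duality for convex bandits goes back to \citet{BDKP15}.
Ordinary Thompson sampling with a fixed ridge loss has Bayesian regret $\tilde O(d^{5/2}\sqrt n)$ for monotone convex links \citep{BLS25} and $\tilde O(d^{9/2}\sqrt n)$ for general convex links \citep{Li26}.
The latter paper also uses the trace--rank inequality, there to bound the size of uninformative families of losses.
Like these two papers, we work with binary feedback and use nets to define the variable being learned; see also \citet{DV18}. The conversion of bounded feedback into bits appears in \citet{AG12}.
For general convex losses, \citet{BJLR26} obtain $\tilde O(d^{3/2}\sqrt n)$ regret, which does not imply Theorem~\ref{thm:main}.

\paragraph{Notation}
Logarithms are natural unless marked otherwise, and $\delta = 1/(nD)$.
For $\theta \in \BS^{d-1}$, let $\cF_\theta$ consist of the functions $x \mapsto g(\ip{x,\theta})$ on $\cK$ with $g : \R \to \R$ convex and $D$-Lipschitz.
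This class is closed under averaging and equals $\cF_{-\theta}$. Put $\cF = \bigcup_\theta \cF_\theta$.
We write $\min f$ for the minimum of $f$ over $\cK$ and $\norm{M}_F$ for the Frobenius norm of a matrix.

\section{Extreme points of level sets}\label{sec:round}

Here and in Section~\ref{sec:main} the inclusion $\BS^{d-1} \subset \cK$ is used only through $D \geq 2$, so $\cK$ may be translated freely. Define the set of heights
\begin{align*}
\cE = \{0, \delta^2, 2\delta^2, 4\delta^2, \ldots\} \cap [0, 2D^2]\,,
\end{align*}
which has $|\cE| \leq 3 + \log_2(n^2D^4) \leq 7\log_2(nD)$ elements.

\begin{lemma}\label{lem:round}
Suppose that $0 \in \cK$ and that $h : \cK \to \R$ is convex and continuous, with $\delta\norm{x} \leq h(x) - h(0) \leq 2D^2$ on $\cK$. Let $\cL_\epsilon = \{x \in \cK : h(x) = h(0) + \epsilon\}$ and $f \in \cF_\theta$.
After possibly replacing $\theta$ by $-\theta$, there are $\epsilon \in \cE$ and $y \in \cL_\epsilon$ such that
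\begin{enumerate}
\item[(i)] $y$ maximises $\ip{\cdot,\theta}$ over $\cL_\epsilon$; and
\item[(ii)] $2f(y) \leq f(0) + \min f + 1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_\star$ minimise $f$, choose the sign of $\theta$ so that $s = \ip{x_\star,\theta} \geq 0$, and write $f = g(\ip{\cdot,\theta})$.
If $s \leq \delta$, then $f(0) \leq \min f + 1/n$ because $g$ is $D$-Lipschitz. Since $\cL_0 = \{0\}$, we may take $\epsilon = 0$ and $y = 0$.

Let $s > \delta$ and $H = \{x : \ip{x,\theta} \geq s/2\}$. For $x \in \cK$,
\begin{align}
\ip{x,\theta} \geq s \quad\Longrightarrow\quad \cL_\epsilon \text{ meets } H \text{ for some } \epsilon \in \cE \text{ with } \epsilon < h(x) - h(0)\,. \label{eq:descend}
\end{align}
Indeed, $h(x) - h(0) \geq \delta s > \delta^2$, so $\epsilon < h(x) - h(0) \leq 2\epsilon$ for some $\epsilon \in \cE$.
By convexity $h(x/2) - h(0) \leq \epsilon$, and therefore $\cL_\epsilon$ meets the segment $[x/2, x] \subset H$.

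By \eqref{eq:descend} with $x = x_\star$, there is a smallest $\epsilon \in \cE$ for which $\cL_\epsilon$ meets $H$.
Let $y$ maximise $\ip{\cdot,\theta}$ over this compact level set. Then $y \in H$, while \eqref{eq:descend} and the minimality of $\epsilon$ force $\ip{y,\theta} < s$.
Hence $\ip{y,\theta} = \lambda s$ with $\lambda \in [1/2,1)$. Since $g$ is convex and $g(s) = \min f \leq g(0)$,
\[
f(y) \leq (1-\lambda) g(0) + \lambda g(s) \leq \tfrac12\big(f(0) + \min f\big)\,. \qedhere
\]
\end{proof}

\section{Information ratio}\label{sec:info}

The next theorem reduces the game to an inequality about a single round. Its proof, in Section~\ref{sec:reduction}, follows the usual information-theoretic route.

\begin{theorem}\label{thm:info}
Let $\alpha, \beta \geq 0$. Suppose that for every finite family $(f_z)$ in $\cF$ and every probability vector $(p_z)$, with mean $\bar f = \sum_z p_z f_z$, there are points $y_z \in \cK$ such that
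\begin{align}
\sum_z p_z \big(\bar f(y_z) - \min f_z\big) \leq \alpha + \sqrt{\beta \sum_{z,w} p_z p_w \big(f_z(y_w) - \bar f(y_w)\big)^2}\,. \label{eq:ratio}
\end{align}
Then $\Reg_n \leq 3 + n\alpha + 2\sqrt\beta + 2\sqrt{\beta d n \log(nD)}$.
\end{theorem}

\begin{proposition}\label{prop:main}
The hypothesis of Theorem~\ref{thm:info} is satisfied by
\begin{align*}
\beta = 81\, d\log(nD) \qquad\text{and}\qquad \alpha = (1+\sqrt\beta)/n\,.
\end{align*}
\end{proposition}

Together these give $\Reg_n \leq 4 + 27\sqrt{d\log(nD)} + 18\, d\sqrt n\log(nD)$. Theorem~\ref{thm:main} follows because $\log(nD) \geq \log 2$.

\section{Proof of Proposition~\ref{prop:main}}\label{sec:main}

We first record the comparison with a secant.

\begin{lemma}\label{lem:secant}
For every convex $\varphi : \R \to \R$ and $b \in \R$ there is an affine $\ell : \R \to \R$ with $\ell(b) \leq \varphi(b)$ and $|\ell| \leq |\varphi|$ on $(-\infty,b]$.
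\end{lemma}

\begin{proof}
If $\varphi(b) \geq 0$, take $\ell = 0$, so suppose that $\varphi(b) < 0$.
If $\varphi(a) = 0$ for some $a < b$, let $\ell$ agree with $\varphi$ at $a$ and $b$. Convexity gives $\varphi \leq \ell \leq 0$ on $[a,b]$ and $0 \leq \ell \leq \varphi$ on $(-\infty,a]$.
Otherwise $\varphi$ is negative on $(-\infty,b]$. Being convex and bounded above there, it is nondecreasing, and the constant $\ell = \varphi(b)$ works.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We choose the actions and then bound their regret by a trace.

\paragraph{Step 1: Half of the improvement is enough}
Translate $\cK$ so that $\bar f$ is minimised at $0$, and let $h(x) = \bar f(x) + \delta\norm{x}$.
Then $\bar f \leq h \leq \bar f + 1/n$, and $h$ meets the conditions of Lemma~\ref{lem:round} because $\bar f$ is convex and $D$-Lipschitz.
Apply that lemma to each $f_z = g_z(\ip{\cdot,\theta_z})$ to fix the sign of $\theta_z$ and obtain $\epsilon_z$ and $y_z$. Then
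\begin{align}
\sum_z p_z\big(\bar f(y_z) - \min f_z\big)
&\leq \frac1n + \sum_z p_z\big(h(y_z) + f_z(0) - 2f_z(y_z)\big) \nonumber \\
&\leq \frac1n + 2\sum_z p_z\big(h(y_z) - f_z(y_z)\big)\,. \label{eq:half}
\end{align}
The first line uses (ii) and $\bar f \leq h$. The second uses $\sum_z p_z f_z(0) = \bar f(0) = \min h$.

\paragraph{Step 2: A block diagonal matrix}
Let $\ell_z$ be given by Lemma~\ref{lem:secant} for $\varphi = g_z - h(y_z)$ and $b = \ip{y_z,\theta_z}$, and define
\begin{align*}
M_{zw} = \sqrt{p_z p_w}\; \ell_z(\ip{y_w,\theta_z})\; \mathbf 1\{\epsilon_w = \epsilon_z\}\,.
\end{align*}
If $\epsilon_w = \epsilon_z$, then $h(y_w) = h(y_z)$, and $\ip{y_w,\theta_z} \leq \ip{y_z,\theta_z}$ by (i). Lemma~\ref{lem:secant} therefore gives, for all $z$ and $w$,
\begin{align}
p_z\big(h(y_z) - f_z(y_z)\big) \leq -M_{zz}
\quad\text{and}\quad
M_{zw}^2 \leq p_z p_w\big(f_z(y_w) - h(y_w)\big)^2\,. \label{eq:entries}
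\end{align}
The matrix $M$ is block diagonal, with at most one block for each height in $\cE$.
Since $\ell_z$ is affine, within a block the column $w$ is a linear function of $\sqrt{p_w}\,(1,y_w) \in \R^{d+1}$. Hence
\begin{align*}
\rank M \leq (d+1)|\cE| \leq 14\, d\log_2(nD) \leq \beta/4\,.
\end{align*}
With $P$ the orthogonal projection onto the column space of $M$, Cauchy--Schwarz gives $|\tr M| = |\tr(PM)| \leq \norm{P}_F\norm{M}_F = \sqrt{\rank M}\,\norm{M}_F$. By \eqref{eq:entries},
\begin{align*}
2\sum_z p_z\big(h(y_z) - f_z(y_z)\big) \leq 2|\tr M| \leq \sqrt{\beta\sum_{z,w} p_z p_w\big(f_z(y_w) - h(y_w)\big)^2}\,.
\end{align*}
By the triangle inequality in $L^2(p \otimes p)$, replacing $h$ with $\bar f$ changes the right-hand side by at most $\sqrt\beta/n$. Substituting into \eqref{eq:half} proves \eqref{eq:ratio}.
\end{proof}

\section{Proof of Fact~\ref{fact}}\label{sec:fact}

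Let $u$ and $v$ minimise and maximise $\ip{\cdot,\theta}$ over $\cK$, with values $a$ and $b$. Since $\pm\theta \in \cK$, we have $b - a \geq 2$.
For $s \in [a,b]$, condition (d) gives $g_t(s) = f_t\big(u + \frac{s-a}{b-a}(v-u)\big)$, which is convex and $D$-Lipschitz in $s$ by (a) and (c).
Values outside $[a,b]$ do not affect $f_t$, so we may continue $g_t$ with slope $-D$ to the left of $a$ and slope $D$ to the right of $b$. \qed

\section{Proof of Theorem~\ref{thm:info}}\label{sec:reduction}

An \emph{environment} is a choice of $\theta$ and $f_1,\ldots,f_n$ satisfying (a)--(d), together with links as in Fact~\ref{fact} and a minimiser $x_\star$ of $\sum_t f_t$.

\paragraph{Minimax duality}
On observing $f_t(x_t)$, our learner draws a bit $b_t$ with mean $f_t(x_t)$ and retains only that bit.
A deterministic rule for choosing actions from past bits is a point of the compact space $\Pi = \cK^{2^n-1}$.
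In a fixed environment, its expected regret is a polynomial in the losses of these $2^n - 1$ actions, and so is continuous on $\Pi$.

We use the following case of the minimax theorem of \citet{Fan53}: if $X$ is a compact convex subset of a Hausdorff topological vector space, $Y$ is a convex set, and $R : X \times Y \to \R$ is affine in each argument and continuous in the first, then $\min_X\sup_Y R = \sup_Y\min_X R$.
Take $X$ to be the Borel probability measures on $\Pi$ with the weak-$*$ topology, $Y$ the finitely supported priors on environments, and $R$ the expected regret.
It then suffices to fix such a prior and find a rule whose expected regret under the prior obeys the claimed bound.
The rule may be randomised, since fixing its random seed gives an element of $\Pi$ and some seed does at least as well as the average.

\paragraph{The policy}
Fix a $1/(nD^2)$-net of $\BS^{d-1}$ and a $1/n$-net of $\cK$, each contained in the set it covers.
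By the usual volume bound, each can be taken to have at most $(1+2nD^2)^d \leq (nD)^{4d}$ points.
Round $\theta$ and $x_\star$ to nearest points $\hat\theta$ and $\hat x$ of these nets, and let $Z = (\hat\theta,\hat x)$, whose entropy is at most $8d\log(nD)$.
The function $\hat f_t(x) = g_t(\ip{x,\hat\theta})$ lies in $\cF_{\hat\theta}$. Since $g_t$ is $D$-Lipschitz and $\norm{x} \leq D$ on $\cK$,
\begin{align}
|\hat f_t - f_t| \leq 1/n \text{ on } \cK \qquad\text{and hence}\qquad \hat f_t(\hat x) \leq f_t(x_\star) + 2/n\,. \label{eq:approx}
\end{align}
Let $\E_t$ denote expectation given $(x_s,b_s)_{s<t}$, and let $p_z$ be the corresponding probability that $Z = z$. For $p_z > 0$ define
\begin{align*}
F_z = \E_t[f_t \mid Z = z] \qquad\text{and}\qquad G_z = \E_t[\hat f_t \mid Z = z]\,,
\end{align*}
with means $\bar F = \sum_z p_z F_z$ and $\bar G = \sum_z p_z G_z$.
Because $z$ determines $\hat\theta$, each $G_z$ belongs to $\cF$. Let $(y_z)$ be points satisfying \eqref{eq:ratio} for $(G_z)$ and $(p_z)$.
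The learner draws $w$ from $p$ with fresh randomness and plays $x_t = y_w$.
By induction only finitely many histories have positive probability, so no measurability issue arises. After any other history the learner plays $0$.

\paragraph{Bayesian regret}
Condition on the history before round $t$, and let $I_t$ be the resulting mutual information between $Z$ and $(x_t,b_t)$.
The action $x_t$ is conditionally independent of the environment. Thus $b_t$ has mean $F_Z(x_t)$ given $(Z,x_t)$, and mean $\bar F(x_t)$ given $x_t$.
Writing $\operatorname{kl}$ for the relative entropy between Bernoulli laws, Pinsker's inequality gives
\begin{align}
I_t = \sum_{z,w} p_z p_w \operatorname{kl}\big(F_z(y_w), \bar F(y_w)\big) \geq 2\sum_{z,w} p_z p_w\big(F_z(y_w) - \bar F(y_w)\big)^2\,. \label{eq:pinsker}
\end{align}
By \eqref{eq:approx}, $|G_z - F_z| \leq 1/n$ and $|\bar G - \bar F| \leq 1/n$. Since $z$ determines $\hat x$, \eqref{eq:approx} also gives $\sum_z p_z\min G_z \leq \E_t[\hat f_t(\hat x)] \leq \E_t[f_t(x_\star)] + 2/n$. Therefore
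\begin{align*}
\E_t[f_t(x_t) - f_t(x_\star)]
&\leq \frac3n + \sum_z p_z\big(\bar G(y_z) - \min G_z\big) \\
&\leq \frac3n + \alpha + \sqrt{\beta\sum_{z,w} p_z p_w\big(G_z(y_w) - \bar G(y_w)\big)^2} \\
&\leq \frac3n + \alpha + \frac{2\sqrt\beta}{n} + \sqrt{\frac{\beta I_t}{2}}\,,
\end{align*}
where the second line is \eqref{eq:ratio} and the third uses the triangle inequality and \eqref{eq:pinsker}.
By the chain rule, $\sum_t \E[I_t]$ is the mutual information between $Z$ and the entire history, which is at most the entropy of $Z$.
Summing over $t$ and applying Cauchy--Schwarz,
\begin{align*}
\E\left[\sum_{t=1}^n \big(f_t(x_t) - f_t(x_\star)\big)\right]
\leq 3 + n\alpha + 2\sqrt\beta + \sqrt{\frac{\beta n}{2}\cdot 8d\log(nD)}\,,
\end{align*}
which is the claimed bound. \qed

\end{document}
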